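\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathrm{L}^2}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\pf}{\noindent{\sc Proof}}
\newcommand{\done}{\hspace*{2mm}\rule{3mm}{3mm}\medskip}

\begin{document}
\begin{center}
{\LARGE\sc Stability of a characterization of multinormality and the
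separation rate of the corresponding test of fit\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small {\bf Abstract.}
A centered law is normal if, and only if, the product of its cosine transform and
its moment generating function is identically one. We determine how stable this
characterization is. If a standardized law satisfies the identity up to a squared
weighted $L^2$-error $\eps$, then its characteristic function is within
$O(\log^{-2}(1/\eps))$ of the Gaussian one, and this order is attained. The loss
comes from the cumulants of orders $6,10,14,\ldots$; every other cumulant of order
at least three is at most $\eps^{1/2+o(1)}$. We deduce that the test for
multinormality of Henze, Jim\'enez-Gamero and Meintanis has the exact separation
rate $(\log n)^{-2}$ over all absolutely continuous alternatives, without moment
conditions. There are explicit smooth and light-tailed laws, indexed by $N$, which
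the BHEP test detects from about $N^4$ observations, whereas this test needs
exponentially many in $N$. Rescaling one factor of the identity restores
polynomial rates.}

\medskip
\noindent AMS 2020 classification numbers: 62H15, 62G20, 62E10, 60E10.

\section{Introduction}\label{sec_intro}

Let $X$ be a centered $d$-variate random vector whose moment generating function
(MGF) $M_X(t)=\BE[\exp(t^\top X)]$ is finite on $\RR^d$, and let $R_X$ be the real
part of its characteristic function (CF) $\varphi_X$. Building on a univariate
theorem of Volkmer \cite{vo}, Henze, Jim\'enez-Gamero and Meintanis \cite{hjm}
showed that
\begin{equation}\label{ident}
R_X(t)\,M_X(t)=1\quad\text{for each } t\in\RR^d
\end{equation}
holds only for normal laws. They based an affine invariant test of fit on
(\ref{ident}), which we call the HJM test. They found its limit null distribution
and proved its consistency against fixed alternatives with a finite MGF.
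Consistency against all alternatives is conjectured in \cite{hjm} and again in the
review \cite{eh}, \S2.3.

We ask how close to normal a law must be if it satisfies (\ref{ident})
approximately, and, in consequence, how many observations the HJM test needs to
detect a departure of given size. The question does not seem to have been raised,
but there is a reason to expect an unusual answer. For symmetric $X$, equation
(\ref{ident}) reads $M_X(\ii t)M_X(t)=1$, and in the logarithm of this product the
$k$th cumulant is multiplied by $1+\ii^k$. This factor vanishes for $k=2$, which is
why normal laws are solutions. It also vanishes for $k=6,10,14,\ldots$, so that
these cumulants can only be controlled by values of $t$ far from the origin.

We show that this control is logarithmic, and we find its exact order. Measure
non-normality by the Gaussian-weighted $L^2$-distance of CFs that underlies the
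Baringhaus--Henze--Epps--Pulley (BHEP) test. Then the HJM test detects all
alternatives at distance $C(\log n)^{-2}$, uniformly and without moment conditions,
while its power tends to the level along certain alternatives at distance at least
$c(\log n)^{-2}$. The first statement is a quantitative form of the conjecture. The
second shows that the test can need exponentially more observations than the BHEP
test. The alternatives in question have no high-frequency oscillations, and they
already differ from the normal law in the sixth moment.

Section \ref{sec_stab} states the stability theorem, and Section \ref{sec_almost}
constructs the laws that make it sharp. Section \ref{sec_limit} gives the limit
distribution of the test statistic under alternatives that need not be contiguous,
and Section \ref{sec_rate} determines the separation rate. A modified identity is
the subject of Section \ref{sec_mod}, and Section \ref{sec_concl} sums up. The
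longer proofs are collected in Section \ref{sec_app}.

We write $\|\cdot\|$ for the Euclidean norm, and $Z=(Z_1,\ldots,Z_d)^\top$ for a
standard normal vector, with density $\phi$ and CF
$\varphi_0(t)=\exp(-\|t\|^2/2)$. The class of random vectors with mean zero,
covariance matrix $\Id$ and everywhere finite MGF is denoted by $\cP$. For
$\gamma>0$, let $\|f\|_\gamma^2=\int|f(t)|^2\exp(-\gamma\|t\|^2)\dd t$, and let
$\LL_\gamma$ be the associated Hilbert space. The $k$th cumulant of a random
variable $Y$ is $\kappa_k(Y)$. The letters $c$ and $C$ stand for positive constants
that may change from line to line and depend only on parameters that are held
fixed, such as $d$ and $\gamma$. Finally, $x\asymp y$ means $cy\le x\le Cy$.

\section{Stability of the characterization}\label{sec_stab}

Fix $\gamma>0$ and $\beta>0$. For $X\in\cP$, put $F_X=R_XM_X-1$ and
\[
\Delta_\gamma(X)=\|F_X\|_\gamma^2,\qquad
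D_\beta(X)=\|\varphi_X-\varphi_0\|_\beta,\qquad
K_k(X)=\max_{\|u\|=1}\big|\kappa_k(u^\top X)\big|.
\]
Here $\Delta_\gamma$ is the functional behind the HJM test, and $D_\beta^2$ is, up
to the parametrization of the weight, the one behind the BHEP test. Let
$\cP(\eps)=\{X\in\cP:\Delta_\gamma(X)\le\eps\}$.

\begin{thm}\label{thm_stab}
Put $L=\log(1/\eps)$. As $\eps\to0$, we have
\begin{enumerate}
\item[a)] $\sup_{X\in\cP(\eps)}D_\beta(X)\asymp L^{-2}$,
\item[b)] $\sup_{X\in\cP(\eps)}K_k(X)\asymp L^{1-k/2}$ for each
$k\in\{6,10,14,\ldots\}$,
\item[c)] $\sup_{X\in\cP(\eps)}K_k(X)=\eps^{1/2+o(1)}$ for each other $k\ge3$.
\end{enumerate}
\end{thm}

No bound on the MGF or on higher moments is imposed on the members of $\cP(\eps)$.
This will allow us to apply the theorem to empirical distributions, in the
following form.

\begin{cor}\label{cor_ineq}
Each non-normal $X\in\cP$ satisfies
$\Delta_\gamma(X)\ge\exp\big(-C/\sqrt{D_\beta(X)}\big)$.
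\end{cor}

\pf. If $\Delta_\gamma(X)$ is below a suitable constant, this is the upper bound in
a). Otherwise it holds after enlarging $C$, since $D_\beta(X)\le2\|1\|_\beta$. \done

The upper bounds are proved in three stages. First, $R_X$ is analytic and cannot
decay too abruptly, so an approximate version of (\ref{ident}) prevents $M_X$ from
growing too abruptly. Second, the smallness of $F_X$ spreads from the real axis to
a complex disc, in which $M_X$ therefore has no zeros. Third, the inequality
$|M_X(z)|\le M_X(\re z)$ shows that the radius of this disc is of order $\sqrt L$.

The third stage uses an idea from the quantitative Marcinkiewicz theorems of
Michelen and Sahasrabudhe \cite{ms}, Eremenko and Fryntov \cite{ef} and Dinh et al.\
\cite{dgtt}, in which the same inequality makes the variance dominate the higher
cumulants. These theorems assume a zero-free strip or disc and a growth bound,
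whereas here both have to be extracted from $\Delta_\gamma$. Logarithmic stability
also occurs in Cram\'er's decomposition theorem; see \cite{bcg} for this subject,
which goes back to Sapogov.

\section{Non-normal laws that almost satisfy the identity}\label{sec_almost}

Let $\sqrt2\,\xi$ be the sum of a symmetric random sign and an independent variable
with the hyperbolic secant density $1/(2\cosh(\pi x/2))$. Then $\xi$ has variance
one, and
\[
\varphi_\xi(s)=\frac{\cos(s/\sqrt2)}{\cosh(s/\sqrt2)},\quad s\in\RR,\qquad
M_\xi(s)=\frac{\cosh(s/\sqrt2)}{\cos(s/\sqrt2)},\quad |s|<\frac{\pi}{\sqrt2}.
\]
Thus $\xi$ satisfies (\ref{ident}) wherever its MGF is finite. This CF is a
classical self-reciprocal solution of van Dantzig's problem, which asks for the CFs
$f$ such that $1/f(\ii t)$ is again a CF, see \cite{lu} and \cite{kps}. With
$s_j=\sqrt2\,(j-1/2)\pi$, the product formula for the cosine gives
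\begin{equation}\label{psi}
\psi(s):=\log M_\xi(s)=\sum_{j\ge1}\log\frac{1+s^2/s_j^2}{1-s^2/s_j^2}
=\frac{s^2}{2}+\frac{s^6}{180}+\cdots .
\end{equation}
Hence $\kappa_k(\xi)$ is positive for $k=2,6,10,\ldots$ and zero for all other $k$.

We push the poles away by averaging and then remove them by truncation. Let
$\zeta_N=N^{-1/2}(\xi_1+\cdots+\xi_N)$, where the $\xi_j$ are independent copies of
$\xi$. Let $\zeta_N'$ have the conditional law of $\zeta_N$ given
$|\zeta_N|\le\sqrt N$, and let $\sigma_N^2$ be its variance. For $0<\lambda\le1$
and $Z$ independent of $\zeta_N'$, put
\[
\Xi_{N,\lambda}=\big(\sqrt\lambda\,\zeta_N'/\sigma_N+\sqrt{1-\lambda}\,Z_1,\
Z_2,\ldots,Z_d\big)^\top .
\]
This vector belongs to $\cP$. It has a density, which is real-analytic if
$\lambda<1$.

In order to speak of the distance from the whole normal family without assuming
moments, we use the definition of $D_\beta$ for arbitrary random vectors and put
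\[
\rho_\beta(X)=\inf\big\{D_\beta(AX+b):\ A\in\RR^{d\times d}\text{ nonsingular},\
b\in\RR^d\big\}.
\]
This quantity is affine invariant. By Proposition \ref{prop_types}, it is positive
for each absolutely continuous non-normal $X$.

\begin{prop}\label{prop_ex}
Fix $\lambda\in(0,1]$ and let $X=\Xi_{N,\lambda}$. For all sufficiently large $N$,
\begin{enumerate}
\item[a)] $|F_X(t)|\le C\exp\big(-0.24N+\frac{81}{160}\lambda\|t\|^2\big)$,
$t\in\RR^d$,
\item[b)] $M_X(t)\le2\exp\big((1+\lambda/80)\|t\|^2/2\big)$ and
$|R_X(t)|\le\varphi_0(t)+5\e^{-0.49N}$, $t\in\RR^d$,
\item[c)] $K_k(X)\asymp N^{1-k/2}$ for each fixed $k\in\{6,10,14,\ldots\}$,
\item[d)] $D_\beta(X)\ge\rho_\beta(X)\ge cN^{-2}$.
\end{enumerate}
\end{prop}

\section{Asymptotic distribution under close alternatives}\label{sec_limit}

Let $X_1,\ldots,X_n$, $n\ge d+1$, be i.i.d.\ and absolutely continuous, with sample
mean $\overline X_n$ and sample covariance matrix $S_n$ (with divisor $n$). Given
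the data, let $\widehat Y_n$ be uniformly distributed on the scaled residuals
$Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$, $j=1,\ldots,n$. Then
$\widehat Y_n\in\cP$. The HJM process, the HJM statistic and the BHEP statistic are
\begin{equation}\label{stats}
U_n=\sqrt n\,F_{\widehat Y_n},\qquad
T_{n,\gamma}=\|U_n\|_\gamma^2=n\Delta_\gamma(\widehat Y_n),\qquad
B_{n,\beta}=nD_\beta(\widehat Y_n)^2 .
\end{equation}
By Theorem 5.1 of \cite{hjm}, if the data are normal and $\gamma>1$, then
$U_n\tod W$ for a non-zero centered Gaussian element $W$ of $\LL_\gamma$. We need
an extension to triangular arrays.

\begin{thm}\label{thm_limit}
For each $n$, let $X_1,\ldots,X_n$ be independent copies of an absolutely
continuous $X^{(n)}\in\cP$, where $X^{(n)}\tod Z$. Let $\eta\ge0$ and
$1+3\eta<\gamma'<\gamma$. Suppose that, for all $n$ and $t$,
\begin{equation}\label{cond}
M_{X^{(n)}}(t)\le C\e^{(1+\eta)\|t\|^2/2},\qquad
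|R_{X^{(n)}}(t)|\le C\big(\e^{-(1-\eta)\|t\|^2/2}+n^{-1/2}\big),
\end{equation}
and that $\sqrt n\,F_{X^{(n)}}\to f$ in $\LL_{\gamma'}$. Then $U_n\tod W+f$ in
$\LL_\gamma$.
\end{thm}

\begin{rem}\label{rem_herm}\rm
Let $X$ have the density $(1+\delta h)\phi$, where $h$ is bounded or a polynomial
and is orthogonal in $L^2(\phi)$ to all polynomials of degree at most two. With
$\widehat h(z)=\e^{-z^\top z/2}\,\BE[h(Z)\e^{z^\top Z}]$, we have
\[
F_X(t)=\delta\big(\widehat h(t)+\re\widehat h(\ii t)\big)
+\delta^2\,\widehat h(t)\re\widehat h(\ii t).
\]
If $h(x)=\mathrm{He}_k(x_1)$ is the $k$th monic Hermite polynomial, then
$\widehat h(t)=t_1^k$. For $k=6$ we get $F_X(t)=-\delta^2t_1^{12}$. By Theorem
\ref{thm_limit}, the limit law of $U_n$ is unchanged if $\delta=o(n^{-1/4})$, and
it is shifted by $-t_1^{12}$ if $\delta=n^{-1/4}$. The laws $\Xi_{N,\lambda}$ leave
the normal law in this direction, along a curve on which $F_X$ vanishes to every
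order.
\end{rem}

\begin{rem}\rm
The customary local analysis, with bounded $h$ and $\delta=n^{-1/2}$, does not
reveal this effect, because the shift $f(t)=\widehat h(t)+\re\widehat h(\ii t)$
then vanishes only for $h=0$. Indeed, let $f=0$ and $\chi(z)=\widehat h(zu)$, where
$\|u\|=1$. Then $\chi$ is even and $\chi(\ii z)=-\chi(z)$, so the bound
$|\chi(x+\ii y)|\le C\e^{y^2/2}$ improves to $C\e^{\min(x^2,y^2)/2}$. For
$0<a<1/4$, it follows that $|\chi(z)\e^{\ii az^2}|\le C$ in the part of the first
quadrant where $\min(x,y)\le4a\max(x,y)$. The rest of the quadrant is a sector of
opening less than $\pi/2$, to which the Phragm\'en--Lindel\"of theorem extends this
bound. Letting $a\to0$, we see that $\chi$ is bounded. Hence $\chi=\chi(0)=0$, and
$h=0$ almost everywhere.
\end{rem}

\section{Separation rate and consistency}\label{sec_rate}

Fix $\alpha\in(0,1)$ and $\gamma>1$. The HJM test rejects normality if
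$T_{n,\gamma}$ exceeds the $(1-\alpha)$-quantile $q_n$ of its null distribution,
and the BHEP test is defined in the same way. The distribution function of
$\|W\|_\gamma^2$ is continuous and strictly increasing on $[0,\infty)$, so $q_n$
converges to its $(1-\alpha)$-quantile. Let $\Pi_n(X)$ be the power of the HJM test
for a sample of size $n$ from the law of $X$.

\begin{thm}\label{thm_blind}
Let $0<\lambda\le1$ and $\gamma>1+3\lambda/80$. Suppose that the sample is drawn
from $\Xi_{N,\lambda}$, where $N=N_n$ and $n\le\e^{2N/5}$. Then, as $n\to\infty$,
\[
U_n\tod W\ \text{ in }\LL_\gamma\qquad\text{and}\qquad
\Pi_n(\Xi_{N,\lambda})\to\alpha .
\]
If, in addition, $n/N^4\to\infty$, then the power of the BHEP test tends to one for
each $\beta>0$.
\end{thm}

\pf. Put $\eta=\lambda/80$ and choose $\gamma'\in(1+3\eta,\gamma)$. Since
$\e^{-0.49N}\le n^{-1/2}$, Proposition \ref{prop_ex} b) gives (\ref{cond}). Since
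$81\lambda/80<\gamma'$, part a) gives
$\sqrt n\,\|F_{\Xi_{N,\lambda}}\|_{\gamma'}\le C\e^{-0.04N}\to0$. Moreover,
$\Xi_{N,\lambda}\tod Z$ by (\ref{cfexp}). Thus Theorem \ref{thm_limit} applies with
$f=0$.

The fourth moments of $\Xi_{N,\lambda}$ are bounded, so that
$n^{-1}\sum_j\|Y_{n,j}-X_j\|=O_\PP(n^{-1/2})$. The empirical CFs of the $Y_{n,j}$
and of the $X_j$ differ by at most $\|t\|$ times this quantity, and the latter CF
has variance at most $1/n$ at each point. Hence
$\sqrt{B_{n,\beta}}=\sqrt n\,D_\beta(\Xi_{N,\lambda})+O_\PP(1)$. In the same way,
$B_{n,\beta}=O_\PP(1)$ under normality. Proposition \ref{prop_ex} d) now yields the
last assertion. \done

\begin{rem}\rm
The value $\lambda=1$ is admissible if $\gamma\ge1.04$, which covers all values
used in the simulations of \cite{hjm}. The truncation may then be omitted: by
(\ref{tail}), samples of size $n\le\e^{2N/5}$ from $\zeta_N$ and $\zeta_N'$ can be
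coupled so as to agree with probability tending to one. For $d=1$, the theorem thus
applies to a plain sum of $N$ random signs and $N$ hyperbolic secant variables.
Since it concerns the whole process $U_n$, the second statistic of \cite{hjm},
namely $\int U_n(t)\exp(-\gamma\|t\|^2)\dd t$, also keeps its limit null
distribution.
\end{rem}

The next result shows that, up to a constant factor, there are no worse
alternatives. Both infima extend over all absolutely continuous laws on $\RR^d$.

\begin{thm}\label{thm_rate}
Let $\gamma>1$ and $\beta>0$. There are constants $0<c_1<c_2$, depending only on
$d$, $\gamma$ and $\beta$, so that
\begin{enumerate}
\item[a)] $\displaystyle\limsup_{n\to\infty}\ \inf\big\{\Pi_n(X):
\rho_\beta(X)\ge c_1(\log n)^{-2}\big\}\le\alpha$,
\item[b)] $\displaystyle\lim_{n\to\infty}\ \inf\big\{\Pi_n(X):
\rho_\beta(X)\ge c_2(\log n)^{-2}\big\}=1$.
\end{enumerate}
\end{thm}

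\pf. For a), choose $\lambda$ as in Theorem \ref{thm_blind}, put
$N=\lceil\frac52\log n\rceil$, and use Proposition \ref{prop_ex} d).

To prove b), let $Q$ and $Q'$ be two laws on $\RR^d$, and put $\nu=Q-Q'$. The level
sets of the Gaussian kernel are balls, and therefore
\[
\|\varphi_Q-\varphi_{Q'}\|_\beta^2
=\Big(\frac\pi\beta\Big)^{d/2}\iint\e^{-\|x-y\|^2/(4\beta)}\,
\nu(\mathrm dx)\,\nu(\mathrm dy)
\le2\Big(\frac\pi\beta\Big)^{d/2}\sup_{E\text{ ball}}|\nu(E)|.
\]
Apply this to the images, under $x\mapsto S_n^{-1/2}(x-\overline X_n)$, of the law
$P$ of $X$ and of the empirical law $P_n$ of the sample. With $\nu_n$ denoting the
supremum of $|P_n(E)-P(E)|$ over all ellipsoids $E$, we obtain
\begin{equation}\label{rhoemp}
\rho_\beta(X)\le D_\beta(\widehat Y_n)+C\sqrt{\nu_n}.
\end{equation}
The ellipsoids have a finite Vapnik--Chervonenkis dimension $v$. Hence, whatever
$P$ is,
\begin{equation}\label{vc}
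\PP(\nu_n>x)\le8(n+1)^v\exp(-nx^2/32),\qquad x>0,
\end{equation}
see \cite{dgl}, Chapters 12 and 13. If $T_{n,\gamma}\le\sqrt n$, then
$\widehat Y_n\in\cP(n^{-1/2})$, and Theorem \ref{thm_stab} a) gives
$D_\beta(\widehat Y_n)\le C(\log n)^{-2}$. If also $\nu_n\le(\log n)^{-4}$, then
(\ref{rhoemp}) gives $\rho_\beta(X)<c_2(\log n)^{-2}$ for a suitable $c_2$. Since
$q_n\le\sqrt n$ for large $n$, each $X$ figuring in b) satisfies
$1-\Pi_n(X)\le\PP(\nu_n>(\log n)^{-4})$. By (\ref{vc}), this tends to zero
uniformly in $X$. \done

\begin{cor}\label{cor_cons}
For each $\gamma>0$ and each absolutely continuous non-normal $X$, we have
\[
\liminf_{n\to\infty}\frac{T_{n,\gamma}}{n}\ge
\exp\Big(-C\big/\sqrt{\rho_\beta(X)}\Big)>0\quad\text{almost surely}.
\]
\end{cor}

\pf. By (\ref{vc}), $\nu_n\to0$ almost surely. Combine (\ref{stats}),
(\ref{rhoemp}) and Corollary \ref{cor_ineq}. \done

For $\gamma>1$, the corollary confirms the conjecture of \cite{hjm}. The BHEP test
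originates from \cite{ep} and \cite{bh}. Its consistency against all alternatives
was proved in \cite{cs}, and its behavior under contiguous alternatives was found
in \cite{hw}. Bahadur efficiencies of CF-based tests along parametric families are
computed in \cite{eh2} and \cite{mmo}. By \cite{ja}, every test has almost flat
local power outside a finite-dimensional space of directions. That result concerns
alternatives at distance of order $n^{-1/2}$, and it gives no indication of a gap
of logarithmic order.

\section{A modified characterization}\label{sec_mod}

The logarithmic rates are not a price for combining the CF with the MGF. For an
integer $m\ge1$, consider
\begin{equation}\label{Fm}
F_{X,m}(t)=R_X(t)\,M_X\big(t/\sqrt m\big)^m-1,\qquad
T_{n,\gamma,m}=n\|F_{\widehat Y_n,m}\|_\gamma^2 .
\end{equation}
The function $F_{X,m}$ vanishes for each centered normal law, and $T_{n,\gamma,m}$
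is affine invariant. The choice $m=1$ gives $F_X$ and $T_{n,\gamma}$. The factor
$1+\ii^k$ is now replaced by $m^{1-k/2}+\ii^k$, which for $m\ge2$ vanishes only at
$k=2$.

\begin{thm}\label{thm_mod}
Let $m\ge2$.
\begin{enumerate}
\item[a)] For $\gamma,\beta>0$, each $X\in\cP$ satisfies
$D_\beta(X)\le C\|F_{X,m}\|_\gamma^{\,c}$.
\item[b)] If $\gamma>1$, then $T_{n,\gamma,m}$ converges in distribution under
normality. For some $c_3>0$, the power of the level-$\alpha$ test based on
$T_{n,\gamma,m}$ tends to one uniformly over all absolutely continuous $X$ with
$\rho_\beta(X)\ge n^{-c_3}$.
\end{enumerate}
\end{thm}

\section{Conclusion}\label{sec_concl}

The identity (\ref{ident}) determines the normal law with a modulus of exact order
$\log^{-2}(1/\eps)$. Accordingly, the logarithm of the sample size that the HJM test
needs to detect all departures of size $\delta$ is of order $\delta^{-1/2}$. Within
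the family (\ref{Fm}), only the original identity has this defect. These are
worst-case statements about small departures, and they are compatible with the good
power against heavy tails observed in \cite{hjm}. We have not determined the best
constants in Theorems \ref{thm_stab} and \ref{thm_rate} or the best exponents in
Theorem \ref{thm_mod}, and we have not treated the GARCH version of the test.

\section{Appendix: Technical proofs}\label{sec_app}

Subsection \ref{sub_proofs} contains the remaining proofs. The cumulant bounds on
which Theorems \ref{thm_stab} and \ref{thm_mod} rest are established in Subsection
\ref{sub_aux}, which does not use any of the preceding results.

\subsection{Proofs}\label{sub_proofs}

\pf\ of Proposition \ref{prop_ex}. Write $R,M$ for the CF and the MGF of $\zeta_N$,
and $R_*,M_*$ for those of $\zeta_N'$. These functions are even, so we take
$t\ge0$. Put $b=\sqrt N$ and $\tau_0=2\psi(1)=1.0113\ldots$. The coefficients in
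(\ref{psi}) are nonnegative. Hence $\psi(s)\ge s^2/2$ for $|s|<\pi/\sqrt2$, and
$\psi(s)\le\tau_0s^2/2$ for $|s|\le1$. For $|s|\ge\pi/\sqrt2$ we have
$|\varphi_\xi(s)|\le1/\cosh(\pi/2)<1/2$. It follows that
$|R(t)|\le\e^{-t^2/2}+2^{-N}$ for all $t$, and that
\[
R(t)M(t)=1,\qquad 0<R(t)\le\e^{-t^2/2},\qquad M(t)\le\e^{\tau_0t^2/2},
\qquad 0\le t\le b .
\]
For these $t$ we also have
\begin{equation}\label{tail}
\BE\big[\e^{t|\zeta_N|};\,|\zeta_N|>b\big]\le2\e^{-(b-t)b}M(b)\le2\e^{tb-0.49N}.
\end{equation}
In particular, $p:=\PP(|\zeta_N|>b)\le2\e^{-0.49N}$, and we may assume $p\le1/2$.
Then $M_*(t)\le2M(t)$ for $t\le b$, and $M_*(t)\le\e^{(t-b)b}M_*(b)$ for $t>b$.
Moreover, $|R_*-R|\le2p$. Thus, for all $t$,
\begin{equation}\label{starb}
M_*(t)\le2\e^{\tau_0t^2/2},\qquad |R_*(t)|\le\e^{-t^2/2}+5\e^{-0.49N}.
\end{equation}
For $t\le b$, write $R_*M_*-1=(R_*-R)M_*+R(M_*-M)$, and observe that
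$M_*(t)-M(t)=pM_*(t)-\BE[\e^{t\zeta_N};|\zeta_N|>b]$. By (\ref{tail}),
\[
|R_*(t)M_*(t)-1|\le3pM_*(t)+2\exp\big(-t^2/2+tb-0.49N\big).
\]
Since $tb\le t^2+N/4$, we arrive at
\begin{equation}\label{starF}
|R_*(t)M_*(t)-1|\le C\exp\big(-0.24N+\tau_0t^2/2\big).
\end{equation}
For $t>b$, inequality (\ref{starF}) follows from (\ref{starb}), because
$|R_*(t)|\le6\e^{-0.49N}$ and $1\le\e^{(t^2-N)/2}$.

By (\ref{tail}) with $t=1$, each fixed moment of $\zeta_N'$ differs from that of
$\zeta_N$ by $O(\e^{-cN})$. In particular, $\sigma_N=1+O(\e^{-cN})$, so that
$\tau_0/\sigma_N^2\le81/80$ for large $N$. The truncation also ensures
$\sigma_N\le1$. With $s=\sqrt\lambda\,t_1/\sigma_N$, we have
\[
M_X(t)=M_*(s)\,\e^{(\|t\|^2-\lambda t_1^2)/2},\qquad
R_X(t)=R_*(s)\,\e^{-(\|t\|^2-\lambda t_1^2)/2},\qquad t\in\RR^d,
\]
and a) and b) follow from (\ref{starF}) and (\ref{starb}). For $k\ge3$ we get
$K_k(X)=\lambda^{k/2}\kappa_k(\xi)N^{1-k/2}+O(\e^{-cN})$, which proves c).
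Likewise, (\ref{psi}) gives
\begin{equation}\label{cfexp}
\log\varphi_X(t)=-\frac{\|t\|^2}{2}-\frac{\lambda^3t_1^6}{180N^2}+O(N^{-4}),
\end{equation}
uniformly on compact sets.

If d) fails, then $D_\beta(A_N\Xi_{N,\lambda}+b_N)=o(N^{-2})$ along a subsequence,
for suitable $A_N$ and $b_N$. Since $D_\beta$ is invariant under orthogonal maps,
we may take $A_N$ symmetric and positive definite. Proposition \ref{prop_types}
then gives $A_N\to\Id$. On the unit ball, the modulus of the CF of
$A_N\Xi_{N,\lambda}+b_N$ is $\varphi_X(A_Nt)$. It is bounded away from zero and
differs from $\varphi_0$ by $o(N^{-2})$ in $L^2$. Hence
$\log\varphi_X(A_Nt)+\|t\|^2/2=o(N^{-2})$ in $L^2$ of the unit ball. By
(\ref{cfexp}), the function $t_1^6$ is then an $L^2$-limit of quadratic forms,
which is impossible. \done

\pf\ of Theorem \ref{thm_stab} and of Theorem \ref{thm_mod} a). We begin with the
upper bounds. Let $m\ge1$, $X\in\cP$ and $\|F_{X,m}\|_\gamma^2\le\eps$, where
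$\eps$ is small. The upper bound in b) is part of Proposition \ref{prop_cum}. With
the constant $C_0$ of that proposition, the series
\[
\Psi(t)=\sum_{k\ge3}\frac{\ii^k\kappa_k(t^\top X)}{k!}
\]
converges for $\|t\|\le\sqrt L/(5C_0)$, and the moduli of its terms add up to at
most $\|t\|^2/4$. By analytic continuation, $\varphi_X=\varphi_0\e^\Psi$ on this
ball, and thus $|\varphi_X-\varphi_0|\le\varphi_0|\Psi|\e^{|\Psi|}\le|\Psi|$ there.
If $m\ge2$, then $|\Psi(t)|\le\eps^c\|t\|^2$. If $m=1$, the terms with $k=3,4,5$
carry the factor $\eps^c$, and the other terms add up to at most $CL^{-2}\|t\|^6$.
The complement of the ball contributes at most $C\eps^c$ to $D_\beta(X)$, because
$|\varphi_X-\varphi_0|\le2$. Hence $D_\beta(X)\le CL^{-2}$ if $m=1$, and
$D_\beta(X)\le C\eps^c$ if $m\ge2$. Since $D_\beta$ is bounded, this proves Theorem
\ref{thm_mod} a).

From now on, let $m=1$. The same series shows that $M_X(t)\le\e^3$ for $\|t\|\le2$.
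Hence each partial derivative of $F_X$ is bounded on the unit ball, uniformly in
$X\in\cP(\eps)$. Fix $\ell\ge k$, let $P$ be the Taylor polynomial of $F_X$ of
degree $\ell$ at the origin, and put $r=\eps^{1/(2\ell)}$. The $L^2$-norm of
$t\mapsto P(rt)$ on the unit ball is at most
$C(r^{-d/2}\sqrt\eps+r^{\ell+1})\le Cr^{-d/2}\sqrt\eps$. All norms on the
polynomials of degree at most $\ell$ are equivalent. Therefore the derivatives of
$F_X$ at the origin of order at most $k$ are $O(r^{-k-d/2}\sqrt\eps)$.

For a unit vector $u$ and $z\in\CC$, put $M(z)=M_X(zu)$,
$R(z)=(M(\ii z)+M(-\ii z))/2$ and $F=RM-1$. Since
$2+F(\ii z)+F(-\ii z)=2R(z)R(\ii z)$, we have
\[
M(z)M(\ii z)=\frac{2(1+F(z))(1+F(\ii z))}{2+F(\ii z)+F(-\ii z)}
\]
near the origin. Taking logarithms, we see that $(1+\ii^k)\kappa_k(u^\top X)$ is a
fixed polynomial without constant term in $F'(0),\ldots,F^{(k)}(0)$. As $\ell$ is
arbitrary, the upper bound in c) follows.

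For the lower bounds in a) and b), take $\lambda=\min(1,\gamma/2)$ and
$N=\lceil3L\rceil$. Proposition \ref{prop_ex} a) gives
$\Delta_\gamma(\Xi_{N,\lambda})\le C\e^{-0.48N}\le\eps$ for small $\eps$, and parts
c) and d) give the assertions. For the lower bound in c), let $X$ have the density
$(1+\delta h)\phi$, where $h(x)=\mathrm{He}_k(x_1)+\mathrm{He}_{2k}(x_1)$. This is
a density for small $\delta>0$, since $h$ is bounded below. We have $X\in\cP$ and
$M_X(t)=\e^{\|t\|^2/2}(1+\delta t_1^k+\delta t_1^{2k})$. Thus $K_k(X)=k!\,\delta$
and $\Delta_\gamma(X)\le C\delta^2$, and it remains to put $\delta=c\sqrt\eps$.
\done

\pf\ of Theorem \ref{thm_limit}. For later use we allow any $m\ge1$. Thus
$U_n=\sqrt n\,F_{\widehat Y_n,m}$, and we assume $\sqrt n\,F_{X^{(n)},m}\to f$.
Write $M$ and $R$ for the transforms of $X^{(n)}$. For $z\in\CC^d$, put
\[
G_n(z)=\frac1{\sqrt n}\sum_{j=1}^n\big(\e^{z^\top X_j}-M(z)\big),\qquad
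\widetilde M_n(z)=\frac1n\sum_{j=1}^n\e^{z^\top(X_j-\overline X_n)},
\]
\begin{equation}\label{Gtilde}
\widetilde G_n(z)=\sqrt n\big(\widetilde M_n(z)-M(z)\big)
=\e^{-z^\top\overline X_n}G_n(z)+M(z)\sqrt n\big(\e^{-z^\top\overline X_n}-1\big).
\end{equation}
With $s=t/\sqrt m$, define
\begin{equation}\label{Vn}
V_n(t)=\widetilde M_n(s)^m\re\widetilde G_n(\ii t)
+R(t)\sqrt n\big(\widetilde M_n(s)^m-M(s)^m\big).
\end{equation}
The estimation of the covariance matrix then amounts to a change of variable:
\begin{equation}\label{change}
U_n(t)=\big(V_n+\sqrt n\,F_{X^{(n)},m}\big)\big(S_n^{-1/2}t\big).
\end{equation}

\noindent\underline{Convergence on compact sets.}
By (\ref{cond}), $M(z)\to M_0(z):=\exp(z^\top z/2)$ locally uniformly, and
$\BE|G_n(z)|^2\le M(2\re z)$ is locally bounded, uniformly in $n$. The mean value
inequality for holomorphic functions gives $\sup_n\BE\max_K|G_n|^2<\infty$ for each
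compact $K$. By Montel's theorem, $(G_n)$ is tight in the space of entire
functions. Lyapunov's theorem identifies the limit: $G_n\tod G$, where $G$ is the
centered Gaussian process with the covariance structure of $\exp(z^\top Z)$. Since
$\sqrt n\,\overline X_n=\nabla G_n(0)$, we get $\widetilde G_n\tod\widetilde G$,
where $\widetilde G(z)=G(z)-M_0(z)z^\top\nabla G(0)$. Hence $V_n$ converges in
distribution, in the topology of locally uniform convergence, to
\[
W_m(t)=\e^{\|t\|^2/2}\re\widetilde G(\ii t)
+m\,\e^{-\|t\|^2/(2m)}\,\widetilde G\big(t/\sqrt m\big).
\]
We have $\BE W_m(t)^2\le C(1+\|t\|^2)\e^{\|t\|^2}$, so $W_m\in\LL_{\gamma'}$ almost
surely.

\smallskip
\noindent\underline{Large values of $t$.}
Choose $\tau>1+\eta$ with $\tau+2\eta<\gamma'$, and put
$Q_n=n^{-1}\sum_j\exp(\|X_j\|^2/(2\tau))$. By (\ref{cond}),
$\BE Q_n=\BE M(Z/\sqrt\tau)\le C$. For large $\Lambda$, the event
$\mathcal E_n=\{Q_n\le\Lambda,\ \sqrt n\|\overline X_n\|\le\Lambda\}$ therefore has
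probability close to one, uniformly in $n$. In the rest of this step, $C$ may
depend on $\Lambda$. The inequality $s^\top x\le\tau\|s\|^2/2+\|x\|^2/(2\tau)$ and
(\ref{Gtilde}) show that, on $\mathcal E_n$,
\begin{gather*}
H(s):=\max\big(\widetilde M_n(s),M(s)\big)\le C\e^{C\|s\|+\tau\|s\|^2/2},\\
|\widetilde G_n(\ii t)|\le|G_n(\ii t)|+C\|t\|,\qquad
|\widetilde G_n(s)|\le\e^{C\|s\|}\big(|G_n(s)|+M(s)\big).
\end{gather*}
The factor that multiplies $R(t)$ in (\ref{Vn}) is bounded both by
$mH(s)^{m-1}|\widetilde G_n(s)|$ and by $\sqrt n\,H(s)^m$. We combine the first
bound with the Gaussian term in the estimate (\ref{cond}) for $R$, and the second
with the term $n^{-1/2}$. On $\mathcal E_n$ this gives
\[
|V_n(t)|\le C\e^{C\|t\|}\Big\{\e^{\tau\|t\|^2/2}\big(1+|G_n(\ii t)|\big)
+\e^{(\tau-\tau/m-1+\eta)\|t\|^2/2}\big(|G_n(s)|+M(s)\big)\Big\}.
\]
Now $\BE|G_n(\ii t)|^2\le1$ and
$\BE(|G_n(s)|+M(s))^2\le4M(2s)\le C\e^{2(1+\eta)\|t\|^2/m}$. Furthermore,
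\[
\tau-\frac\tau m-1+\eta+\frac{2(1+\eta)}m
=\Big(1-\frac1m\Big)(\tau-1+\eta)+\frac{1+3\eta}{m}\le\tau+2\eta .
\]
Hence $\BE[V_n(t)^2;\mathcal E_n]\le C\exp(C\|t\|+(\tau+2\eta)\|t\|^2)$, which is
integrable against $\exp(-\gamma'\|t\|^2)$. It follows that, for each $\delta>0$,
\[
\lim_{r\to\infty}\ \sup_n\ \PP\Big(\int_{\|t\|>r}V_n(t)^2\e^{-\gamma'\|t\|^2}\dd t
>\delta\Big)=0 .
\]
Together with the first step, this proves $V_n\tod W_m$ in $\LL_{\gamma'}$.

\smallskip
\noindent\underline{The change of variable.}
For matrices $A$ near $\Id$, the operators $g\mapsto g(A\,\cdot)$ from
$\LL_{\gamma'}$ to $\LL_\gamma$ are uniformly bounded. As $A\to\Id$, they converge
strongly to the inclusion, as is seen on continuous functions with compact support.
Since the fourth moments are bounded, $S_n\to\Id$ in probability. Thus
(\ref{change}) yields $U_n\tod W_m+f$ in $\LL_\gamma$. The special case $X^{(n)}=Z$
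shows that $W_1$ has the law of $W$. \done

\pf\ of Theorem \ref{thm_mod} b). The preceding proof, with $X^{(n)}=Z$ and
$\eta=0$, gives $T_{n,\gamma,m}\tod\|W_m\|_\gamma^2$ under normality. Hence the
critical values are bounded. If $T_{n,\gamma,m}\le\sqrt n$ and $\nu_n\le n^{-1/3}$,
then part a) and (\ref{rhoemp}) give $\rho_\beta(X)\le C(n^{-c/4}+n^{-1/6})$. By
(\ref{vc}), the assertion holds for each $c_3<\min(c/4,1/6)$. \done

\subsection{Some auxiliary results}\label{sub_aux}

The first result is a standard consequence of the two-constants theorem.

\begin{prop}\label{prop_two}
Let $\Omega\subset\CC$ be a bounded convex domain, $J\subset\Omega$ a compact real
interval of positive length, and $K\subset\Omega$ a compact set. There are $C>0$
and $\theta\in(0,1)$ so that each bounded holomorphic function $f$ on $\Omega$
satisfies
\[
\max_K|f|\le C\Big(\int_J|f(x)|\dd x\Big)^\theta\Big(\sup_\Omega|f|\Big)^{1-\theta}.
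\]
\end{prop}

\pf. By homogeneity, assume $\sup_\Omega|f|=1/\mathrm{diam}\,\Omega$. Let $g$ be a
primitive of $f$ that vanishes at a point of $J$. Then $|g|\le1$ on $\Omega$, and
$|g|\le I:=\int_J|f|\le1$ on $J$. The two-constants theorem (\cite{ra}, \S4.3)
gives $|g|\le I^\omega$, where $\omega$ is the harmonic measure of $J$ in
$\Omega\setminus J$, extended by the value one on $J$. On a compact neighborhood of
$K$ we have $\omega\ge\theta$ for some $\theta\in(0,1)$. Cauchy's estimate for
$f=g'$ completes the proof. \done

\begin{prop}\label{prop_ridge}
For each $B\ge1$ there is $c_B>0$ with the following property. Let $h$ be
holomorphic on the unit disc and real on $(-1,1)$. Suppose that $h(0)=h'(0)=0$,
that $\re h(z)\le h(\re z)\le1$ for all $z$, and that
$\max(h(1/2),h(-1/2))\ge1/B$. Then $h''(0)\ge c_B$.
\end{prop}

\pf. Since $h(0)=0$ and $\re h\le1$, Carath\'eodory's inequality bounds each Taylor
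coefficient of $h$ by $2$. The functions in question therefore form a compact
family for locally uniform convergence, and it suffices to show $h''(0)>0$ for each
of them. As $h\ne0$, we have $h(z)=az^k+O(z^{k+1})$ with $k\ge2$ and real $a\ne0$.
Letting $z\to0$ along rays gives $a\cos(k\vartheta)\le a\cos^k\vartheta$ for all
$\vartheta$. The choice $\vartheta=\pi/k$ excludes $a<0$, and the choice
$\vartheta=2\pi/k$ then excludes $k\ge3$. \done

\begin{prop}\label{prop_one}
Fix $m\ge1$. Let $Y$ be a real random variable with mean zero, variance one and
everywhere finite MGF. Suppose that $T\ge T_0$ and
\begin{equation}\label{hyp}
\int_{1\le|s|\le T}F_{Y,m}(s)^2\dd s\le\e^{-T^2}.
\end{equation}
Then, for each $k\ge3$,
\[
|\kappa_k(Y)|\le k!\,(C/T)^{k-2},\qquad
\big|\ii^k+m^{1-k/2}\big|\,|\kappa_k(Y)|\le\e^{-cT^2}k!\,(C/T)^{k-2}.
\]
The constants $T_0$, $c$ and $C$ depend only on $m$.
\end{prop}

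\pf. Put $\mu=\sqrt m$, and regard $M=M_Y$, $R=R_Y$ and $F=F_{Y,m}$ as entire
functions. The functions $r\mapsto M(\pm r)$ increase on $[0,\infty)$, because $M$
is convex and $M'(0)=0$. Let $a(r)=\log\max(M(r),M(-r))$. Then
\[
|M(z)|\le M(\re z)\le\e^{a(|\re z|)},\qquad |R(z)|\le\e^{a(|\im z|)},\qquad
a(r)\ge\log(1+r^2/2).
\]

\noindent\underline{Step 1: A doubling inequality.}
Let $[x,y]\subset[1,T]$ with $y-x\ge1/5$, and choose the sign for which
$M(\pm x/\mu)=\e^{a(x/\mu)}$. Since $R$ is even and $M\ge1$ on $\RR$, we have
$|R(s)|\e^{a(x/\mu)}\le1+|F(\pm s)|$ for $s\in[x,y]$. By (\ref{hyp}) and the
Cauchy--Schwarz inequality,
\begin{equation}\label{meanR}
\frac1{y-x}\int_x^y|R(s)|\dd s\le2\e^{-a(x/\mu)}.
\end{equation}
On $[1,6/5]$ we have $R(s)\ge1-s^2/2>1/4$, and hence $a(1/\mu)\le\log8$.

Now let $1/\mu\le r\le T/(3\mu)$. Apply Proposition \ref{prop_two} to $f(z)=R(rz)$,
with $\Omega=\{|\re z|<4\mu,\ |\im z|<1\}$, $J=[2\mu,3\mu]$ and $K=\{0\}$. By
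(\ref{meanR}),
\[
1=R(0)\le C\exp\big(-\theta a(2r)+(1-\theta)a(r)\big).
\]
Since $a(r)\ge\log(1+1/(2m))$, there is a constant $B=B(m)\ge1$ with
\begin{equation}\label{doubling}
a(2r)\le B\,a(r),\qquad 1/\mu\le r\le T/(3\mu).
\end{equation}
In particular, $a(4)\le C$.

\smallskip
\noindent\underline{Step 2: A disc without zeros.}
Let $\theta$ now be the exponent in Proposition \ref{prop_two} for the unit disc,
$J=[1/4,1/2]$ and $K=\{|z|\le1/2\}$, and put $\eta=\theta/8$. Let $r_1$ be the
largest $r\in[0,T/(3\mu)]$ with $m\,a(r)\le\eta T^2$. If $T_0$ is large, then
$r_1\ge4$. For $|z|<r_1$ we have $|F(z)|\le1+\e^{(m+1)a(r_1)}\le2\e^{2\eta T^2}$,
and (\ref{hyp}) gives $\int_J|F(r_1x)|\dd x\le\e^{-T^2/2}$. Hence, for large $T_0$,
\begin{equation}\label{Fsmall}
|F(z)|\le C\e^{-\theta T^2/2+2\eta T^2}\le\delta:=\e^{-\eta T^2},
\qquad|z|\le r_1/2 .
\end{equation}
Since $1+F(z)=R(z)M(z/\mu)^m$, the function $M$ has no zeros in the disc
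$|z|\le r_0:=r_1/(2\mu)$. On this disc, let
$g(z)=\log M(z)=\sum_{k\ge2}\kappa_k(Y)z^k/k!$.

\smallskip
\noindent\underline{Step 3: The size of the disc.}
Since $r_0/2\ge1/\mu$, inequality (\ref{doubling}) shows that
$h(z)=g(r_0z)/a(r_0)$ satisfies the assumptions of Proposition \ref{prop_ridge}. As
$g''(0)=1$, we obtain $a(r_0)\le r_0^2/c_B$. Let $j$ be the least integer with
$2^j\ge2\mu$. Then $1/\mu\le2^{-j}r_1\le r_0$, and (\ref{doubling}) gives
$a(r_1)\le B^ja(r_0)\le Cr_1^2$. By definition, $r_1=T/(3\mu)$ or
$m\,a(r_1)=\eta T^2$. In both cases $r_0\ge cT$. Carath\'eodory's inequality for
$h$ now yields
\[
\frac{|\kappa_k(Y)|}{k!}\le\frac{2a(r_0)}{r_0^k}\le\frac{2}{c_B}\,r_0^{2-k},
\]
which is the first assertion.

\smallskip
\noindent\underline{Step 4: The second assertion.}
Let $|z|\le r_0$. Since $R$ is even, (\ref{Fsmall}) gives
\[
\exp\big(m(g(z)-g(-z))\big)=\frac{1+F(\mu z)}{1+F(-\mu z)}=1+O(\delta).
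\]
The exponent is continuous and vanishes at the origin, so $g(z)-g(-z)=O(\delta)$.
Therefore $R(z)=(\e^{g(\ii z)}+\e^{g(-\ii z)})/2=\e^{g(\ii z)}(1+O(\delta))$.
Inserting this in $R(z)M(z/\mu)^m=1+O(\delta)$, we find in the same way that
$g(\ii z)+mg(z/\mu)=O(\delta)$. The $k$th Taylor coefficient of this function is
$(\ii^k+m^{1-k/2})\kappa_k(Y)/k!$, and Cauchy's estimate bounds it by
$C\delta r_0^{-k}$. \done

\begin{prop}\label{prop_cum}
There are $\eps_0,c,C_0>0$, depending only on $d$, $\gamma$ and $m$, so that the
following holds. If $X\in\cP$, $0<\eps\le\eps_0$, $\|F_{X,m}\|_\gamma^2\le\eps$ and
$L=\log(1/\eps)$, then
\[
K_k(X)\le k!\,\big(C_0/\sqrt L\big)^{k-2},\qquad k\ge3 .
\]
Unless $m=1$ and $k\in\{6,10,14,\ldots\}$, the right-hand side may be multiplied by
$\eps^c$.
\end{prop}

\pf. Put $T^2=L/(\gamma+2)$. The integral of $F_{X,m}^2$ over $\{1\le\|t\|\le T\}$
is at most $\eps\,\e^{\gamma T^2}=\e^{-2T^2}$. By spherical coordinates and
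Markov's inequality, the unit vectors $u$ for which $Y=u^\top X$ satisfies
(\ref{hyp}) form a set $\mathcal U$ of normalized surface measure at least
$1-C\e^{-T^2}\ge1/2$. Proposition \ref{prop_one} applies to each $u\in\mathcal U$.

The Remez inequality of Brudnyi and Ganzburg \cite{bg} states that
$\sup_V|P|\le(4d\,|V|/|E|)^k\sup_E|P|$ for a polynomial $P$ of degree $k$, a convex
body $V\subset\RR^d$ and a measurable set $E\subset V$ of positive volume $|E|$.
Take for $V$ the unit ball, $E=\{su:0\le s\le1,\ u\in\mathcal U\}$, and the
homogeneous polynomial $P(t)=\kappa_k(t^\top X)$. The bounds of Proposition
\ref{prop_one} then extend to all unit vectors at the cost of a factor
$(8d)^k\le(8d)^{3(k-2)}$. Finally, $|\ii^k+m^{1-k/2}|\ge1/4$ for $k\ge3$, apart
from the excluded cases. \done

\begin{prop}\label{prop_types}
Suppose that $X^{(N)}\tod X$, where $X$ is absolutely continuous, and that
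$D_\beta(A_NX^{(N)}+b_N)\to0$. Then the sequence $(A_N,b_N)$ is bounded. For each
of its limit points $(A,b)$, the matrix $A$ is nonsingular and $AX+b$ is standard
normal.
\end{prop}

\pf. Each subsequence has a further subsequence along which the CF of
$A_NX^{(N)}+b_N$ tends to $\varphi_0$ almost everywhere. This suffices for the
tightness argument in L\'evy's continuity theorem, and it identifies the limit.
Hence $A_NX^{(N)}+b_N\tod Z$. Since neither $X$ nor $Z$ is concentrated on a
hyperplane, the assertion is the multivariate convergence of types theorem
\cite{bi}. \done

\begin{thebibliography}{99}\small
\bibitem{bh} Baringhaus, L. and Henze, N. (1988). A consistent test for
multivariate normality based on the empirical characteristic function.
{\it Metrika} 35, 339--348.
\bibitem{bi} Billingsley, P. (1966). Convergence of types in $k$-space.
{\it Z. Wahrscheinlichkeitstheorie verw. Geb.} 5, 175--179.
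\bibitem{bcg} Bobkov, S.G., Chistyakov, G.P. and G\"otze, F. (2015). Stability of
Cramer's characterization of normal laws in information distances.
arXiv:1512.03571.
\bibitem{bg} Brudnyi, Yu.A. and Ganzburg, M.I. (1973). On an extremal problem for
polynomials in $n$ variables. {\it Izv. Akad. Nauk SSSR Ser. Mat.} 37, 344--355.
\bibitem{cs} Cs\"org\H{o}, S. (1989). Consistency of some tests for multivariate
normality. {\it Metrika} 36, 107--116.
\bibitem{dgl} Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). {\it A Probabilistic
Theory of Pattern Recognition}. Springer, New York.
\bibitem{dgtt} Dinh, T.-C., Ghosh, S., Tran, H.-S. and Tran, M.-H. (2021). Gaussian
fluctuations for spin systems and point processes: near-optimal rates via
quantitative Marcinkiewicz's theorem. arXiv:2107.08469.
\bibitem{eh} Ebner, B. and Henze, N. (2020). Tests for multivariate normality -- a
critical review with emphasis on weighted $L^2$-statistics. {\it TEST} 29,
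845--892.
\bibitem{eh2} Ebner, B. and Henze, N. (2021). Bahadur efficiencies of the
Epps--Pulley test for normality. arXiv:2106.13962.
\bibitem{ep} Epps, T.W. and Pulley, L.B. (1983). A test for normality based on the
empirical characteristic function. {\it Biometrika} 70, 723--726.
\bibitem{ef} Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz
theorem. arXiv:2106.14078.
\bibitem{hjm} Henze, N., Jim\'enez-Gamero, M.D. and Meintanis, S.G. (2019).
Characterizations of multinormality and corresponding tests of fit, including for
GARCH models. {\it Econometric Theory} 35, 510--546.
\bibitem{hw} Henze, N. and Wagner, T. (1997). A new approach to the BHEP tests for
multivariate normality. {\it J. Multivariate Anal.} 62, 1--23.
\bibitem{ja} Janssen, A. (2000). Global power functions of goodness of fit tests.
{\it Ann. Statist.} 28, 239--253.
\bibitem{kps} Konstantopoulos, T., Patie, P. and Sarkar, R. (2024). A new class of
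solutions to the van Dantzig problem, the Lee--Yang property, and the Riemann
hypothesis. {\it Ann. Inst. Fourier} 74, 377--421.
\bibitem{lu} Lukacs, E. (1968). Contributions to a problem of D. van Dantzig.
{\it Theory Probab. Appl.} 13, 116--127.
\bibitem{mmo} Meintanis, S.G., Milo\v{s}evi\'c, B. and Obradovi\'c, M. (2022).
Bahadur efficiency for certain goodness-of-fit tests based on the empirical
characteristic function. arXiv:2201.08604.
\bibitem{ms} Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and
the geometry of polynomials. arXiv:1908.09020.
\bibitem{ra} Ransford, T. (1995). {\it Potential Theory in the Complex Plane}.
Cambridge University Press.
\bibitem{vo} Volkmer, H. (2014). A characterization of the normal distribution.
{\it J. Stat. Theory Appl.} 13, 83--85.
\end{thebibliography}
\end{document}
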